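# Optimal reduced orders for low-rank switching with many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states are needed to approximate a quadratically stable linear switched system whose $\ell$ modes differ from a reference mode by matrices of rank at most $k$. We consider normalized systems with at most $k$ inputs and outputs and with bounded contrast between the modes. For these we construct a stable reduced switched system of order $O(\Lambda(k+\log\ell)/\varepsilon^2)$ whose $\mathcal L_2$-induced error is at most $\varepsilon$ for every switching signal. This order does not depend on the state dimension. In general, the factor $\Lambda$ is the stiffness of the reference mode. If that mode is symmetric, then $\Lambda$ is constant for bounded switching, and logarithmic in the stiffness for switching that is bounded in the energy norm. For small $\varepsilon$ and $\ell\ge(\Lambda/\varepsilon)^{16}$, a matching lower bound shows that the order is optimal in the worst case, up to a factor that depends only on the contrast. The reduced model is a bank of randomly coupled oscillators. Projection methods cannot replace it: for a system with rank-one switching, every Petrov–Galerkin projection common to all modes needs at least $\ell/3$ states at an accuracy for which $O(\log\ell)$ states suffice.

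**Keywords:** switched system, model reduction, envelope system, random embedding, lower bound, port-Hamiltonian system

**AMS(MOS) subject classification:** 93C30, 93A15, 93B11, 68W20

## 1 Introduction

In a large network almost any component may switch, although only a few components deviate from their nominal state at the same time. Examples are line faults in a grid, valves in a pipe system, and moving contacts. Each mode is then a low-rank modification of one reference mode, while the number of modes is very large.

In this paper we consider linear switched systems (LSS)

$$
\Sigma:\qquad \dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad x(0)=0, \tag{1.1}
$$

with $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$, $C_i\in\mathbb R^{p\times n}$, and an arbitrary piecewise constant switching signal $\sigma:[0,\infty)\to\{1,\dots,\ell\}$. Model order reduction seeks an LSS with few states and nearly the same output for all $u$ and $\sigma$.

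Most available methods project (1.1) onto a subspace. The subspace may come from linear matrix inequalities [14], generalized Lyapunov equations [15], or moment matching [3], and it may depend on the mode [6]. Recent work treats descriptor systems [12] and optimal control [9]. For a system without switching, the Hankel singular values limit the accuracy of any reduced model, and they coincide with the Kolmogorov widths [20]. See [7] for extensions of this connection.

Schulze and Unger [18] observed that an LSS with low-rank switching is a feedback loop around a system without switching, which they call the *envelope system*. They reduce the envelope system by standard methods and prove an error bound under a small-gain condition. Every mode contributes its own inputs and outputs to the envelope system, so the size of the problem is governed by the *sum* of the ranks of the matrices $A_i-A_1$. They point out that the feedback produces only a restricted set of envelope inputs, and they suggest that exploiting this could improve the method. They also ask for the best scaling and ordering of the modes.

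**Example 1.1.** The model problem of [18] consists of two rooms and one door. Consider instead $n$ rooms and $N$ doors, with

$$
A_i=-I-\sum_{e=1}^N g_{e,i}\,b_eb_e^T .
$$

Here $b_e$ is the incidence vector of door $e$. Its conductance $g_{e,i}$ is $g_e>0$ if the door is closed and $\mu g_e$ if it is open, where $\mu\ge1$. All doors are closed in mode 1, and at most $k$ are open in any mode. Each difference $A_i-A_1$ has rank at most $k$, but together these differences involve the whole building.

We show that the *largest* of the ranks, together with the *logarithm* of the number of modes, determines how far such systems can be reduced. The restriction that we exploit is that only the inputs and outputs of the active mode are in use at any instant.

Our main contributions are as follows. They concern the three classes of normalized, quadratically stable systems defined in Section 2. Each class has a time-scale factor $\Lambda$ and a contrast parameter $\mu$.

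1. Every system in these classes has a reduced model with error at most $\varepsilon$ and order at most $C_\mu\Lambda(k+\log\ell)/\varepsilon^2$ (Theorem 3.4). The model is exponentially stable under arbitrary switching, and no small-gain condition is imposed on (1.1).
2. If $A_1$ is symmetric, or if the switching removes no damping, the reduction preserves quadratic stability and port-Hamiltonian structure (Theorem 4.1).
3. For small $\varepsilon$ and $\ell\ge(\Lambda/\varepsilon)^{16}$, this order is worst-case optimal jointly in $\Lambda$, $k$, $\ell$, and $\varepsilon$ (Theorem 5.3). The lower bound applies to all reduced LSS, including those with state transformations at the switching times.
4. A projection common to all modes can require exponentially more states than our construction (Proposition 2.2). This applies to the method of [18] for every scaling and ordering.

The proofs use several known ideas. The upper bound is a dynamical version of the Johnson–Lindenstrauss lemma [8]. A static precursor for networks is the sketch of effective resistances in [19]. Sampling frequencies from a spectral measure is the principle of random Fourier features [16, 4], and the replacement of dissipation by oscillators is discussed in [17]. Random embeddings have been used to accelerate Galerkin projections [2] and to compress state-affine systems in reservoir computing [5]. The lower bound adapts the trace argument in [1] and the encoding argument of Larsen and Nelson [10]. We combine these with a filtering step that makes the contributions of different time scales add up.

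## Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2(0,T)$, and all estimates are uniform in the finite horizon $T$. Causal convolution is denoted by $*$. Inequalities between symmetric matrices refer to the semidefinite order, and $\operatorname{sym}A=(A+A^T)/2$. The letters $c$ and $C$ denote positive absolute constants, and $C_\mu$ denotes a constant that depends only on $\mu$. Their values may change from line to line.

## 2 Problem setting and motivation

A reduced model of order $r$ is an LSS $\widetilde\Sigma=(\widetilde A_i,\widetilde B_i,\widetilde C_i\mid i=1,\dots,\ell)$ of the form (1.1) with state $\tilde x(t)\in\mathbb R^r$. It has *error at most* $\varepsilon$ if

$$
\|y-\tilde y\|\le\varepsilon\|u\|
$$

whenever both systems are driven by the same input and the same switching signal.

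**Assumption 2.1.** There are a weight $Z=Z^T\ge I$, a contrast $\mu\ge1$, and an integer $k\ge1$ such that for all $i$:

1. $\operatorname{sym}A_1\le -Z^2$ and $\operatorname{sym}A_i\le-\mu^{-1}Z^2$;
2. $\operatorname{rank}(A_i-A_1)\le k$ and $m,p\le k$;
3. $\|Z^{-1}(A_i-A_1)Z^{-1}\|\le\mu$, $\ \|Z^{-1}B_i\|\le1$, and $\|C_iZ^{-1}\|\le1$.

For a stiffness parameter $\kappa\ge1$ we distinguish three classes of systems that satisfy Assumption 2.1.

| Class | Weight | Reference mode | $\Lambda$ |
|---|---|---|---|
| (D) dissipative | $Z=I$ | $\lVert A_1\rVert\le\kappa$ | $\kappa$ |
| (S) symmetric | $Z=I$ | $A_1=A_1^T$, of any norm | $1$ |
| (E) energy norm | $Z=(-A_1)^{1/2}$ | $A_1=A_1^T$ and $\lVert A_1\rVert\le\kappa$ | $1+\log\kappa$ |

Recall that an LSS is quadratically stable if $A_i^TQ+QA_i<0$ for some $Q=Q^T>0$ and all $i$ [11]. After the transformation $x\mapsto Q^{1/2}x$ and a scaling of time, inputs, and outputs, every such system belongs to class (D) for suitable $k$, $\mu$, and $\kappa$. Class (S) covers diffusion with switching in lower-order terms. Class (E) covers switched conductances. It contains Example 1.1, with $\ell\le(N+1)^k$, if the input and output matrices are unit vectors.

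Fix a class and the parameters $k,\ell,\mu,\kappa$. We denote by $r_*(\varepsilon)$ the smallest $r$ such that every system in the class, of any dimension $n$, has a reduced model of order at most $r$ and error at most $\varepsilon$.

The usual candidate is a Petrov–Galerkin projection

$$
\widetilde A_i=W^TA_iV,\qquad \widetilde B_i=W^TB_i,\qquad \widetilde C_i=C_iV,\qquad W^TV=I_r. \tag{2.1}
$$

The following result shows the limits of this form. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Consider the $\ell=2N+1$ modes with state matrices

$$
-I\qquad\text{and}\qquad -I-v_{j,\pm}v_{j,\pm}^T,\qquad v_{j,\pm}=\frac{e_0\pm e_j}{\sqrt2},\quad j=1,\dots,N, \tag{2.2}
$$

and with $B_i=C_i^T=e_0$. This system belongs to all three classes, with $k=\mu=\kappa=1$.

**Proposition 2.2.** *Every projection (2.1) of the system (2.2) with error at most $10^{-3}$ has order $r\ge\ell/3$.*

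*Proof.* Set $\varepsilon=10^{-3}$ and $P=VW^T$, so that $\operatorname{tr}P=r$. Constant switching signals show that, in each mode, the full and reduced transfer functions differ by at most $\varepsilon$ for $\operatorname{Re}s\ge0$. Put $z=s+1$. In mode 1 these functions are $1/z$ and $P_{00}/z$, so $|P_{00}-1|\le\varepsilon$.

In the mode given by $v=v_{j,\pm}$ they are

$$
\frac1z-\frac{1/2}{z(z+1)}\qquad\text{and}\qquad\frac{P_{00}}z-\frac{\alpha}{z(z+\beta)},
$$

where $\alpha=(e_0^TPv)(v^TPe_0)$ and $\beta=v^TPv$. The error bound excludes $\alpha=0$ and $\beta\in\{-1,-2\}$. Evaluation at $z=1$ and $z=2$ gives

$$
\Bigl|\frac{\alpha}{1+\beta}-\frac14\Bigr|\le2\varepsilon,\qquad\Bigl|\frac{\alpha}{2+\beta}-\frac16\Bigr|\le3\varepsilon .
$$

Hence $(2+\beta)/(1+\beta)\in[1.46,1.54]$, which implies $\beta\ge0.85$. Adding this inequality for the two signs yields $P_{00}+P_{jj}\ge1.7$, and so $P_{jj}\ge2/3$. Therefore $r=\operatorname{tr}P\ge0.999+2N/3\ge\ell/3$. ∎

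Theorem 3.4 will give a model of order $O(\log\ell)$ for the same system and the same accuracy.

## 3 Envelope system and model reduction

We use the envelope system of [18] in a form that requires no factorization of $A_i-A_1$. Define

$$
M_i=Z^{-1}(A_i-A_1)Z^{-1},\quad \widehat B_i=Z^{-1}B_i,\quad \widehat C_i=C_iZ^{-1},\quad G(t)=Ze^{A_1t}Z .
$$

With $z=Zx$, the system (1.1) reads

$$
z=G*v,\qquad v=M_\sigma z+\widehat B_\sigma u,\qquad y=\widehat C_\sigma z. \tag{3.1}
$$

The *port space* of mode $i$ is

$$
\mathcal U_i=\operatorname{range}\begin{bmatrix}M_i&M_i^T&\widehat B_i&\widehat C_i^T\end{bmatrix},\qquad\dim\mathcal U_i\le4k .
$$

The envelope input $v$ takes its values in the union $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_\ell$, which is in general much smaller than its span.

Given $\widetilde A\in\mathbb R^{r\times r}$ and $R\in\mathbb R^{r\times n}$, we define a reduced model by

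$$
\widetilde A_i=\widetilde A+R(A_i-A_1)R^T,\qquad\widetilde B_i=RB_i,\qquad\widetilde C_i=C_iR^T. \tag{3.2}
$$

Its switching again has rank at most $k$. With $\tilde z=ZR^T\tilde x$, it satisfies (3.1) with $G$ replaced by

$$
\widetilde G(t)=ZR^Te^{\widetilde At}RZ .
$$

**Definition 3.1 (Sketch of the envelope system).** The pair $(\widetilde A,R)$ is a *$\delta$-sketch* if $\widetilde A$ is asymptotically stable and

$$
|\langle w,(\widetilde G-G)*v\rangle|\le\delta\|w\|\|v\|
$$

for all square-integrable signals $v$ and $w$ with values in $\mathcal U$.

A sketch need not approximate the envelope system in the $\mathcal H_\infty$ norm. It nevertheless controls the error of the switched system.

**Proposition 3.2.** *Let Assumption 2.1 hold, and let $(\widetilde A,R)$ be a $\delta$-sketch with $\delta\le1/(4\mu^3)$. Then (3.2) has error at most $8\mu^4\delta$ and is exponentially stable, uniformly in the switching signal.*

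*Proof.* If $\dot\xi=A_\sigma\xi+Zf$ and $\xi(0)=0$, then

$$
\tfrac12\tfrac{d}{dt}|\xi|^2\le-\mu^{-1}|Z\xi|^2+|Z\xi||f|,\qquad\text{and hence}\qquad\|Z\xi\|\le\mu\|f\|. \tag{3.3}
$$

In particular, $\|z\|\le\mu\|u\|$ and $\|v\|\le2\mu^2\|u\|$.

Let $P_i$ be the orthogonal projector onto $\mathcal U_i$. Set

$$
\tilde v=M_\sigma\tilde z+\widehat B_\sigma u,\qquad e=P_\sigma(\tilde z-G*\tilde v),
$$

and let $\xi$ solve $\dot\xi=A_1\xi+Z(\tilde v-v)$ with $\xi(0)=0$. Then $Z\xi=G*\tilde v-z$. Since $M_i=M_iP_i$ and $\widehat C_i=\widehat C_iP_i$, we have

$$
\tilde v-v=M_\sigma(e+Z\xi),\qquad\tilde y-y=\widehat C_\sigma(e+Z\xi).
$$

Thus $\dot\xi=A_\sigma\xi+ZM_\sigma e$, and (3.3) gives $\|Z\xi\|\le\mu^2\|e\|$. It follows that

$$
\|\tilde v-v\|\le2\mu^3\|e\|,\qquad\|\tilde y-y\|\le2\mu^2\|e\|. \tag{3.4}
$$

Both $e$ and $\tilde v$ take values in $\mathcal U$, and $\|e\|^2=\langle e,(\widetilde G-G)*\tilde v\rangle$. Therefore

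$$
\|e\|\le\delta\|\tilde v\|\le\delta\|v\|+\tfrac12\|e\| .
$$

This gives $\|e\|\le4\mu^2\delta\|u\|$, and (3.4) proves the error bound.

For stability, let $u=0$, $x(0)=0$, and $\tilde x(0)=\tilde x_0$. Then $v=0$ and (3.4) remains valid, while $\tilde z$ contains the additional term $ZR^Te^{\widetilde At}\tilde x_0$. Hence $\|e\|\le a|\tilde x_0|+\frac12\|e\|$, with $a$ independent of $\sigma$ and $T$. So $\|\tilde v\|\le4\mu^3a|\tilde x_0|$.

Since $\dot{\tilde x}=\widetilde A\tilde x+RZ\tilde v$, both $\|\tilde x\|$ and $\sup_t|\tilde x(t)|$ are at most $b|\tilde x_0|$, with $b$ independent of $\sigma$ and $T$. Applying the supremum bound from each intermediate time gives

$$
T|\tilde x(T)|^2\le b^2\|\tilde x\|^2\le b^4|\tilde x_0|^2 .
$$

The norm of the state is therefore at least halved over every interval of length $4b^4$. ∎

It remains to construct a small sketch. The next lemma is the main step.

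**Lemma 3.3.** *Let $\operatorname{sym}A\le-I$, $\|A\|\le\kappa$, and $0<\delta\le1$. Let $P_1,\dots,P_\ell$ be orthogonal projectors of rank at most $4k$. Then there are $r\le C\kappa(k+\log\ell)/\delta^2$, a matrix $\widetilde A\in\mathbb R^{r\times r}$ with $\operatorname{sym}\widetilde A=-\frac12I$, and $R\in\mathbb R^{r\times n}$ such that*

$$
\varphi(t)=\max_{i,j}\bigl\|P_i\bigl(R^Te^{\widetilde At}R-e^{At}\bigr)P_j\bigr\|
\qquad\text{satisfies}\qquad
\varphi(0)+\int_0^\infty\varphi(t)\,dt\le\delta .
$$

*Proof. Step 1: a positive spectral density.* Set $A'=A+\frac12I$, $L=(-2\operatorname{sym}A')^{1/2}$, and $X(\omega)=(\mathrm i\omega I-A')^{-1}$. Define

$$
S(\omega)=\frac{X(\omega)+X(\omega)^*}{2\pi}=\frac1{2\pi}X(\omega)^*L^2X(\omega).
$$

Since $\operatorname{sym}A'\le-\frac12I$, we have $\|X(\omega)\|\le2$ and $\|S(\omega)\|\le2/\pi$. Moreover, $\|A'\|\le3\kappa/2$ and $\|L\|^2\le2\kappa$. For $|\omega|\ge3\kappa$ this gives $\|X(\omega)\|\le2/|\omega|$ and $\|S(\omega)\|\le4\kappa/(\pi\omega^2)$. Consequently,

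$$
\|S(\omega)\|\le K\rho(\omega),\qquad\text{where}\quad K=20\kappa,\quad\rho(\omega)=\frac{\kappa}{\pi(\kappa^2+\omega^2)} .
$$

The function equal to $e^{A't}$ for $t\ge0$ and to $e^{-A'^Tt}$ for $t<0$ is continuous and integrable, and its Fourier transform is $2\pi S$. Let $\omega$ be a random variable with density $\rho$, and put

$$
Y(\omega)=(2\pi\rho(\omega))^{-1/2}LX(\omega).
$$

Fourier inversion yields

$$
\mathbb E\bigl[e^{\mathrm i\omega t}Y(\omega)^*Y(\omega)\bigr]=e^{A't}\quad(t\ge0),\qquad\|Y(\omega)\|^2\le K. \tag{3.5}
$$

*Step 2: the random model.* Draw independently $d$ frequencies $\omega_a$ with density $\rho$ and $d$ standard Gaussian vectors $\xi_a\in\mathbb R^n$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and set

$$
\widetilde A=\operatorname{diag}\bigl(\mathrm i\omega_a-\tfrac12\bigr),\qquad(Rv)_a=d^{-1/2}\,\xi_a^TY(\omega_a)v. \tag{3.6}
$$

For real unit vectors $v,w$ and a fixed $t\ge0$,

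$$
w^TR^Te^{\widetilde At}Rv=\frac{e^{-t/2}}d\sum_{a=1}^d\Theta_a,\qquad
\Theta_a=\operatorname{Re}\Bigl(e^{\mathrm i\omega_at}\,\overline{\xi_a^TY(\omega_a)w}\;\xi_a^TY(\omega_a)v\Bigr).
$$

The $\Theta_a$ are independent, and by (3.5) their mean is $w^Te^{A't}v$.

*Step 3: concentration.* For $h\in\mathbb C^n$, Minkowski's inequality and the Gaussian moments give $\mathbb E|\xi_a^Th|^{2j}\le2^jj!\,|h|^{2j}$. By (3.5) with $t=0$, we also have $\mathbb E(|Yw||Yv|)\le1$. Hence

$$
\mathbb E|\Theta_a|^j\le2^jj!\;\mathbb E(|Yw||Yv|)^j\le2^jj!\,K^{j-1}.
$$

For $|s|\le1/(4K)$ it follows that

$$
\log\mathbb Ee^{s(\Theta_a-\mathbb E\Theta_a)}\le\sum_{j\ge2}\frac{|s|^j\,\mathbb E|\Theta_a|^j}{j!}\le8Ks^2. \tag{3.7}
$$

The unit sphere of each space $\operatorname{range}P_i$ has a $\frac14$-net with at most $9^{4k}$ points. The norm of a bilinear form is at most twice its largest absolute value on two such nets [21, Chapter 4]. There are at most $\nu=\ell^29^{8k}$ pairs of net points. Jensen's inequality and (3.7) give

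$$
\mathbb E\varphi(t)\le2e^{-t/2}\Bigl(\frac{\log(2\nu)}{sd}+8Ks\Bigr)\qquad\text{for }0<s\le\frac1{4K}.
$$

Choose $d=\lceil72^2K\log(2\nu)/\delta^2\rceil$ and $s=\frac14\sqrt{\log(2\nu)/(Kd)}$, which is admissible. Then

$$
\mathbb E\varphi(t)\le12e^{-t/2}\sqrt{K\log(2\nu)/d}\le\frac\delta6e^{-t/2}.
$$

Thus $\varphi(0)+\int_0^\infty\varphi$ has expectation at most $\delta/2$. The assertion holds with $r=2d$, with probability at least $1/2$. ∎

**Theorem 3.4.** *Let $\Sigma$ belong to class (D), (S), or (E), and let $0<\varepsilon\le1$. Then there is a reduced model (3.2) with error at most $\varepsilon$ and order*

$$
r\le C_\mu\,\frac{\Lambda\,(k+\log\ell)}{\varepsilon^2}.
$$

*It is exponentially stable, uniformly in the switching signal.*

*Proof.* By Proposition 3.2, it suffices to find a $\delta$-sketch of this order for $\delta=\varepsilon/(8\mu^4)$. In class (D), apply Lemma 3.3 to $A_1$ and the port spaces. Young's convolution inequality shows that the result is a $\delta$-sketch.

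In classes (S) and (E) we split the spectrum of $H=-A_1\ge I$. Set

$$
\eta=\frac1{4(1+\mu^2)},\qquad\lambda_b=(1+\eta)^b,\qquad b=0,1,2,\dots
$$

Let $\Pi_b$ be the spectral projector of $H$ for the band $[\lambda_b,\lambda_{b+1})$, and ignore empty bands. On the range of $\Pi_b$, the symmetric matrix

$$
A^{(b)}=\frac{A_1+(1-\eta)\lambda_bI}{\eta\lambda_b}
$$

has its spectrum in $[-2,-1]$. Apply Lemma 3.3 to $A^{(b)}$ and the subspaces $\Pi_bZ\mathcal U_i$, with $\kappa=2$ and a tolerance $\delta_b\le\eta$ specified below. This gives $\widetilde A^{(b)}$, $R_b$, and $\varphi_b$. Define

$$
\widetilde A=\operatorname{blkdiag}_b\bigl(\eta\lambda_b\widetilde A^{(b)}-(1-\eta)\lambda_bI\bigr),\qquad Rv=(R_b\Pi_bv)_b. \tag{3.8}
$$

For vectors $v,w\in\mathcal U$, the contribution of band $b$ to $|w^T(\widetilde G(t)-G(t))v|$ is at most $\varphi_b(\eta\lambda_bt)\,|\Pi_bZw|\,|\Pi_bZv|$. For signals with values in $\mathcal U$, its contribution to $|\langle w,(\widetilde G-G)*v\rangle|$ is therefore at most

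$$
\frac{\delta_b}{\eta\lambda_b}\,\|\Pi_bZw\|\,\|\Pi_bZv\|. \tag{3.9}
$$

In class (E), choose $\delta_b=\eta\delta/2$. Since $\|\Pi_bZ\|^2\le2\lambda_b$, the quantity (3.9) is at most $\delta\|\Pi_bw\|\|\Pi_bv\|$. There are at most $1+2\eta^{-1}\log\kappa$ bands, which gives the stated order.

In class (S), choose $\delta_b=\eta\delta\lambda_b$ if $\lambda_b\le1/\delta$, and omit all other bands from (3.8). The kernel of an omitted band has norm at most $e^{-\lambda_bt}$, whose integral is at most $\delta$. So again every band contributes at most $\delta\|\Pi_bw\|\|\Pi_bv\|$. The total order is at most

$$
C\,\frac{k+\log\ell}{\eta^2\delta^2}\sum_{b\ge0}\lambda_b^{-2}\le C_\mu\frac{k+\log\ell}{\varepsilon^2}.
$$

In both classes, $\sum_b\|\Pi_bw\|\|\Pi_bv\|\le\|w\|\|v\|$ by the Cauchy–Schwarz inequality. Hence (3.8) is a $\delta$-sketch. ∎

For Example 1.1, the theorem gives the order $C_\mu\varepsilon^{-2}k\log(N+1)(1+\log\kappa)$, whatever the floor plan. The heater and the sensor may also move between the rooms as part of the mode. This adds $2\log n$ to $\log\ell$.

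**Remark 3.5.** Each pair of real states in (3.6) costs one shifted linear solve with $A_1^T$. The matrix $L$ may be replaced by any real factor with $L^TL=-2\operatorname{sym}A'$. Once the order is fixed, the random construction uses only the reference mode. The other modes enter through the products in (3.2).

**Remark 3.6.** Definition 3.1 involves the modes only through $\mathcal U$. A sketch therefore remains valid for any further mode that satisfies Assumption 2.1 and whose port space lies in some $\mathcal U_i$. In Example 1.1 this covers doors that are partly open.

## 4 Structure preservation

If $\operatorname{sym}A_i<0$ and $C_i=B_i^T$ for all $i$, then all modes are port-Hamiltonian [13] with the common Hamiltonian $\frac12|x|^2$. Schulze and Unger [18] preserve quadratic stability and port-Hamiltonian structure through the choice of the test space. The model (3.2) is not a projection, but it transforms the switched part by a congruence, and this has a similar effect.

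**Theorem 4.1.** *Suppose that $\Sigma$ belongs to class (S) or (E), or that it belongs to class (D) and $\operatorname{sym}(A_i-A_1)\le0$ for all $i$. Then the model of Theorem 3.4 satisfies $\operatorname{sym}\widetilde A_i<0$ for all $i$, so it is quadratically stable. If in addition $C_i=B_i^T$ for all $i$, its modes are port-Hamiltonian with the common Hamiltonian $\frac12|\tilde x|^2$.*

*Proof.* By (3.2), $C_i=B_i^T$ implies $\widetilde C_i=\widetilde B_i^T$. With $D_i=\operatorname{sym}(A_i-A_1)$ and $\widetilde H=-\operatorname{sym}\widetilde A>0$, we have

$$
\operatorname{sym}\widetilde A_i=-\widetilde H+RD_iR^T .
$$

This settles class (D).

In the other two classes, Assumption 2.1 gives $D_i\le H-\mu^{-1}Z^2$ and $D_i\le\mu Z^2$. Combining these inequalities with the weights $1-4\eta$ and $4\eta$ yields $D_i\le(1-4\eta)H$. The range of $D_i$ lies in $Z\mathcal U_i$. If $Q_i$ is the orthogonal projector onto $H^{-1/2}Z\mathcal U_i$, then

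$$
H^{-1/2}D_iH^{-1/2}\le(1-4\eta)Q_i .
$$

By (3.8), $\widetilde H=\operatorname{blkdiag}_b((1-\eta/2)\lambda_bI)$. Since $\varphi_b(0)\le\eta$, every $v\in Z\mathcal U_i$ satisfies

$$
|\widetilde H^{-1/2}Rv|^2\le\sum_b\frac{(1+\eta)|\Pi_bv|^2}{(1-\eta/2)\lambda_b}\le\frac{(1+\eta)^2}{1-\eta/2}|H^{-1/2}v|^2\le e^{3\eta}|H^{-1/2}v|^2 .
$$

Thus $\|\widetilde H^{-1/2}RH^{1/2}Q_i\|^2\le e^{3\eta}$, and

$$
\widetilde H^{-1/2}RD_iR^T\widetilde H^{-1/2}\le(1-4\eta)e^{3\eta}I<I. \qquad ∎
$$

## 5 Lower bounds

We now show that the order in Theorem 3.4 cannot be improved. The experiment is to excite the system in one mode, let it rest in mode 1, and observe it in a third mode. Averaging over the duration of the rest separates the time scales and produces a matrix whose rank is at most the reduced order.

Let $J,N\ge1$. Let $U_i$ and $V_{b,j}$, for $i,j\le N$ and $b\le J$, be real matrices of a common size, with at most $k$ columns and norm at most one. We call a complex block matrix $\mathcal H$ *$\zeta$-close* to these data if there are numbers $\zeta_{ab}$ such that

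$$
\bigl\|\mathcal H_{(a,i),(b,j)}-\delta_{ab}U_i^TV_{b,j}\bigr\|\le\zeta_{ab}\quad\text{for all }a,b,i,j,
\qquad\sum_{b=1}^J\zeta_{ab}\le\zeta\quad\text{for all }a.
$$

Here $\delta_{ab}$ is the Kronecker delta. The summability over $b$ is what produces the factor $\Lambda$.

**Lemma 5.1.** *There is an absolute constant $K_0\ge1$, and for each class there is an integer $J_0$ with $c\Lambda\le J_0\le2\Lambda$, such that the following holds. For $J\le J_0$ and any data as above, the class contains a system with $1+JN$ modes for which every reduced model of order $r$ and error at most $\varepsilon$ yields a $K_0\varepsilon$-close matrix of rank at most $r$.*

*Proof.* Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi^2=1$. Let $\widehat\chi$ be its Laplace transform. For $a\le J_0$ we choose a scalar impulse response $h_a(t)=c_a^Te^{F_at}c_a$ and functions $f_a,\chi_a$ supported in $(0,1)$, with $\|f_a\|=1$, such that

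$$
|\gamma_a|\ge c,\qquad\sum_b\|\chi_a*\chi_b\|_{\mathcal L_1}\le C,\qquad\text{where }\ \gamma_a=\int_0^\infty h_a\cdot(f_a*f_a*\chi_a*\chi_a)\,dt. \tag{5.1}
$$

*Class (D).* Choose an absolute constant $\omega_*\ge1$ such that $|\widehat\chi(1+2\mathrm i\omega)|^4\le\frac12\widehat\chi(1)^4$ for $\omega\ge\omega_*$. Set $J_0=1+\lfloor(\kappa-1)/\omega_*\rfloor$, $\omega_a=(a-1)\omega_*$, and

$$
F_a=\begin{bmatrix}-1&-\omega_a\\ \omega_a&-1\end{bmatrix},\qquad c_a=\begin{bmatrix}1\\0\end{bmatrix},\qquad f_a(t)=\chi_a(t)=e^{-\mathrm i\omega_at}\chi(t).
$$

Then $\|F_a\|\le\kappa$ and $\gamma_a=\frac12(\widehat\chi(1)^4+\widehat\chi(1+2\mathrm i\omega_a)^4)$. Two integrations by parts give $|\chi_a*\chi_b|\le C(1+|a-b|)^{-2}$ on $[0,2]$. This proves (5.1).

*Classes (E) and (S).* Set $J_0=1+\lfloor\log_2\kappa\rfloor$ in class (E) and $J_0=1$ in class (S). With $\lambda_a=2^{a-1}$, put

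$$
F_a=-\lambda_a,\qquad c_a=\sqrt{\lambda_a},\qquad f_a(t)=\sqrt{\lambda_a}\,\chi(\lambda_at),\qquad\chi_a(t)=\lambda_a\chi'(\lambda_at).
$$

Then $\gamma_a=\widehat\chi(1)^4$. Moving a derivative from the factor with the shorter support to the other factor gives $\|\chi_a*\chi_b\|_{\mathcal L_1}\le C2^{-|a-b|}$. This again proves (5.1).

*The system.* All modes have the state matrix $\operatorname{blkdiag}(F_1\otimes I,\dots,F_J\otimes I)$. Mode 1 has zero input and output matrices. In mode $(a,j)$, the input enters block $a$ through $c_a\otimes V_{a,j}$, and the output is read from block $a$ through $(c_a\otimes U_j)^T$. This system belongs to the class for every $\mu\ge1$.

*The experiment.* The error bound extends to complex inputs by taking real and imaginary parts. Use mode $(b,j)$ on $[0,1]$ with input $u(t)=f_b(1-t)\xi$, and set $u=0$ afterwards. Then use mode 1 for a time $\tau>0$, followed by mode $(a,i)$. Record

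$$
\int_0^1f_a(t)\,y(1+\tau+t)\,dt .
$$

For the full system this equals $\delta_{ab}\,q_a(\tau)\,U_i^TV_{b,j}\xi$, where

$$
q_a(\tau)=\int_0^1\!\!\int_0^1f_a(s)f_a(t)h_a(s+t+\tau)\,ds\,dt .
$$

For the reduced model it has the form $O_{a,i}e^{\widetilde A_1\tau}X_{b,j}\xi$, with matrices $O_{a,i}$ and $X_{b,j}$ that do not depend on $\tau$. Therefore

$$
\bigl\|O_{a,i}e^{\widetilde A_1\tau}X_{b,j}-\delta_{ab}\,q_a(\tau)\,U_i^TV_{b,j}\bigr\|\le\varepsilon\qquad\text{for all }\tau>0. \tag{5.2}
$$

Put $\Phi_a=\int_0^1\chi_a(t)e^{\widetilde A_1t}dt$ and define

$$
\mathcal H_{(a,i),(b,j)}=\gamma_a^{-1}(O_{a,i}\Phi_a)(\Phi_bX_{b,j}).
$$

This matrix has rank at most $r$. Integrating the difference in (5.2) against $\gamma_a^{-1}(\chi_a*\chi_b)(\tau)$ shows that we may take $\zeta_{ab}=\varepsilon\|\chi_a*\chi_b\|_{\mathcal L_1}/|\gamma_a|$. The assertion follows from (5.1). ∎

**Lemma 5.2.** *Let $0<\zeta\le1/8$.*

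1. *For all $J$ and $N$ there are data with $k$ columns for which every $\zeta$-close matrix has rank at least $\frac1{16}Jk\min\{N,\zeta^{-2}\}$.*
2. *Let $s=\lfloor(8\zeta)^{-2}\rfloor$, let $q\ge\max\{J,s^2\}$ be an integer, and let $N=q^3$. There are data with one column for which every $\zeta$-close matrix has rank at least $\frac1{16}Js\log q$.*

*Proof.* For the first part, let $U_j=V_{b,j}$ be the $j$th group of $k$ columns of $I_{Nk}$. The matrix to be approximated is then the identity of size $D=JNk$. We have $|\operatorname{tr}\mathcal H|\ge D/2$ and, in the Frobenius norm, $\|\mathcal H-I\|_F^2\le DN\zeta^2$. Hence

$$
\operatorname{rank}\mathcal H\ge\frac{|\operatorname{tr}\mathcal H|^2}{\|\mathcal H\|_F^2}\ge\frac{D}{4(1+\zeta\sqrt N)^2}\ge\frac{Jk}{16}\min\{N,\zeta^{-2}\}.
$$

For the second part, let $U_i$ be the $i$th unit vector of $\mathbb R^q$ for $i\le q$, and let $U_i=0$ otherwise. For a family of $s$-element sets $S_{b,j}\subset\{1,\dots,q\}$, put $V_{b,j}=s^{-1/2}\mathbf 1_{S_{b,j}}$. The number of such families is

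$$
\binom qs^{Jq^3}\ge q^{sJq^3/2}. \tag{5.3}
$$

Suppose that every family admits a $\zeta$-close matrix of rank at most $r$. We count the families a second time.

Given such a matrix, define $x_1,\dots,x_N\in\mathbb R^{Jq}$ by

$$
x_j(a,i)=\sqrt s\,\sum_{b=1}^J\operatorname{Re}\mathcal H_{(a,i),(b,j)},\qquad i\le q .
$$

These vectors span a space of dimension at most $\min\{2r,q^2\}$. In the maximum norm, $x_j$ is within $1/8$ of the zero-one vector $z_j=(\mathbf 1_{S_{1,j}},\dots,\mathbf 1_{S_{J,j}})$.

Among the $x_j$, choose a basis of their span with maximal volume. By Cramer's rule, every $x_j$ is a combination of this basis with coefficients in $[-1,1]$. Round the entries of the basis vectors to the nearest multiple of $1/(4q^2)$. This changes each combination by at most $1/8$, so every $z_j$ is within $1/4$ of the span of the rounded vectors. A rounded entry has at most $7q^2$ possible values. After padding with zero vectors, there are at most $(7q^2)^{2rq^2}$ possible lists of rounded vectors.

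For a fixed subspace of dimension at most $2r$, at most $6^{2r}$ zero-one vectors lie within $1/4$ of it. Indeed, their nearest points in the subspace have norm at most $5/4$ and mutual distance at least $1/2$. The open balls of radius $1/4$ around these points, taken in the subspace, are disjoint and lie in the ball of radius $3/2$.

The vectors $z_1,\dots,z_N$ determine the family. The number of families is therefore at most

$$
(7q^2)^{2rq^2}\,6^{2rq^3}\le e^{8rq^3}.
$$

Comparison with (5.3) gives $r\ge\frac1{16}Js\log q$. ∎

**Theorem 5.3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for each of the classes (D), (S), and (E), for all $k\ge1$, $\ell\ge2$, $\mu,\kappa\ge1$, and for $0<\varepsilon\le\varepsilon_0$. We have*

$$
r_*(\varepsilon)\ge c\,k\min\Bigl\{\ell,\frac\Lambda{\varepsilon^2}\Bigr\}. \tag{5.4}
$$

*If in addition $\ell\ge(\Lambda/\varepsilon)^{16}$, then*

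$$
c\,\frac{\Lambda(k+\log\ell)}{\varepsilon^2}\ \le\ r_*(\varepsilon)\ \le\ C_\mu\,\frac{\Lambda(k+\log\ell)}{\varepsilon^2}. \tag{5.5}
$$

*The lower bounds remain valid if the reduced model may have a different dimension in each mode and apply a fixed linear state transformation at each switch from a mode $i$ to a mode $j$. In that case they bound the dimension of mode 1.*

*Proof.* Set $\varepsilon_0=1/(8K_0)$ and $\zeta=K_0\varepsilon$. We use the systems of Lemma 5.1, adding copies of mode 1 to obtain exactly $\ell$ modes.

For (5.4), take $J=\min\{J_0,\ell-1\}$ and $N=\lfloor(\ell-1)/J\rfloor$. Then $JN\ge\ell/4$ and $J\zeta^{-2}\ge c\min\{\ell,\Lambda\varepsilon^{-2}\}$. The first part of Lemma 5.2 gives the claim.

Now let $\ell\ge(\Lambda/\varepsilon)^{16}$. Take $J=J_0$ and $q=\lfloor(\ell-1)^{1/4}\rfloor$. Then

$$
q\ge\tfrac14(\Lambda/\varepsilon)^4\ge\max\{J,s^2\},\qquad1+Jq^3\le\ell,\qquad\log q\ge c\log\ell .
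$$

The second part of Lemma 5.2 gives $r_*(\varepsilon)\ge c\Lambda\varepsilon^{-2}\log\ell$. Together with (5.4) and Theorem 3.4, this proves (5.5).

State transformations at the two switching times of the experiment are absorbed into $O_{a,i}$ and $X_{b,j}$ in (5.2). This proves the last assertion. ∎

The bound (5.4) also describes smaller numbers of modes. For $\Lambda/\varepsilon^2\le\ell\le(\Lambda/\varepsilon)^{16}$, Theorem 3.4 is optimal up to a factor $C_\mu\log(\Lambda/\varepsilon)$. For $\ell\le\Lambda/\varepsilon^2$, an order proportional to $k\ell$ is necessary in the worst case. In that range the size of the envelope system of [18] reflects a real obstruction.

**Remark 5.4.** The systems in Lemma 5.1 switch in $B_i$ and $C_i$. The bound $c\varepsilon^{-2}\log\ell$, for small $\varepsilon$ and $\ell\ge\varepsilon^{-16}$, also holds when only the state matrix switches, with rank one.

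To see this, take $A_1=-I$ and $B_i=C_i^T=e_0$. For each unit vector $b\perp e_0$ from the second part of Lemma 5.2 with $J=1$, add the mode $-I-vv^T$ with $v=(e_0+b)/\sqrt2$. In this mode, the input $u=1$ on $[0,1]$ produces the state $\alpha e_0-\beta v$, with absolute constants $\alpha,\beta>0$. Integrating the output over the next unit interval in the mode of $b'$ gives $c_0+\frac12\beta^2b'^Tb$, with a constant $c_0$. A reduced model of order $r$ thus yields a $(2\varepsilon/\beta^2)$-close matrix of rank at most $r+1$.

**Remark 5.5.** The Euclidean norm in Assumption 2.1 cannot be replaced by an arbitrary norm. Let $(h_{ij})$ be an $N\times N$ Hadamard matrix. On $\mathbb R^{N+2}$, take $B_i=e_0$, $C_i=e_{N+1}^T$, and the $2N+1$ state matrices

$$
-2I,\qquad-2I+e_je_0^T,\qquad-2I+e_{N+1}\sum_{j=1}^Nh_{ij}e_j^T .
$$

The switching has rank one. In the 1-norm, the perturbations and the input and output matrices have norm one, and all free solutions decay at least like $e^{-t}$.

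Exciting in a mode of the second kind and observing in a mode of the third kind, as in Remark 5.4, gives $\gamma h_{ij}$ with an absolute constant $\gamma>0$. All singular values of $(h_{ij})$ equal $\sqrt N$. Hence error $\varepsilon$ forces $\gamma^2N(N-r)\le N^2\varepsilon^2$, that is, $r\ge N(1-\varepsilon^2/\gamma^2)$.

## 6 Summary

For three classes of normalized, quadratically stable LSS with low-rank switching, we determined the worst-case reduced order up to a factor that depends only on the contrast. For small $\varepsilon$ and $\ell\ge(\Lambda/\varepsilon)^{16}$, it is $\Lambda(k+\log\ell)/\varepsilon^2$ (Theorem 5.3). The optimal order is attained by approximating the envelope system only on the union of the port spaces. The approach has the following strengths:

- The order is independent of the state dimension and logarithmic in the number of modes. Projections common to all modes cannot achieve this.
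- The error bound is a priori and holds for all inputs, switching signals, and time horizons.
- Stability under arbitrary switching is always preserved. Quadratic stability and port-Hamiltonian structure are preserved under the conditions of Theorem 4.1.

It also has the following limitations:

- The order grows like $\varepsilon^{-2}$. This is unavoidable for many modes, but projection methods remain preferable for few modes and high accuracy.
- The constants have not been optimized, and the construction has not been tested numerically.
- Both systems must be driven by the same switching signal. The results do not compare two closed loops with output-dependent switching.

Three questions remain open. The first is the optimal dependence on the contrast $\mu$. The second is the optimal dependence on $k$ for a single input and output when $k$ is much larger than $\log\ell$, since the proof of (5.4) uses $k$ inputs and outputs. The third is whether quadratic stability can be preserved at the same order throughout class (D).
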